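# On the Limits of Index Hints for Plan Verification in C\*-RASP

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarrof et al. (2026) introduced C\*-RASP to predict when transformers generalize to longer inputs over a growing vocabulary. They showed that it verifies plans in well-formed and delete-free domains, but not in all STRIPS domains. We ask how far index hints and pause tokens can move this boundary. We allow any number of them, as long as those attached to an action do not depend on the content of the rest of the input.

Over a fixed universe, such hints make every domain verifiable. Over a variable universe with arbitrary object names, they do not. Take any domain without nullary predicates that has one instance whose plan language is outside C-RASP. Whatever the hints, a verifiable format for inputs of $N$ items must repeat the arguments of some item $\Omega(\log N/\log\log N)$ times. If position-dependent hints are not interleaved with the arguments, the bound is $\Omega(\log N)$. We match this second bound for every domain, using polynomially many hints for STRIPS. We also verify every STRIPS domain with $O(N^\varepsilon)$ tokens per item, for any $\varepsilon>0$.

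## 1 Introduction

Whether a transformer learns to verify long plans depends on how the planning problem is written down. Sarrof et al. (2026) explain this with C\*-RASP, which extends the counting language C-RASP (Yang & Chiang, 2024; Huang et al., 2025) by an operation that matches tokens from an unbounded alphabet. Well-formed and delete-free domains have C\*-RASP verifiers. Some STRIPS domains and some domains with conditional effects have none.

Their negative results come from restricting the input to a finite alphabet, where C\*-RASP collapses to C-RASP with positional predicates. That argument no longer applies once the input carries a growing supply of index hints, and the authors point to the power of such hints as a question their framework opens up. There is reason to expect a lot from hints. They improve length generalization in practice (Zhou et al., 2024), and together with chain of thought they make C\*-RASP Turing-complete (Kraus et al., 2026). They are also easy to supply: translating a plan into a well-formed domain requires knowing the states it visits, while numbering its steps does not.

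This paper shows where hints stop helping. In a variable universe, the resource that decides verifiability is the number of times an item *repeats its own arguments*, and no amount of other tokens replaces it. Call a domain *hard* if it has no nullary predicates and the plan language of at least one of its instances is outside C-RASP. With unlimited hints, arbitrary object names and inputs of $N$ items, the picture is as follows.

| Setting | Argument copies needed per item |
|---|---|
| Fixed universe, any domain | one of each argument |
| Variable universe, well-formed or delete-free (Sarrof et al.) | one of each argument |
| Variable universe, hard domain, position-dependent hints not interleaved with arguments | $\Theta(\log N)$ |
| Variable universe, hard domain, any placement of hints | $\Omega(\log N/\log\log N)$ and $O(\log N)$ |

By the first row, our lower bound cannot come from restricting to a fixed universe. Its proof uses many objects at once. Hints let a program do arbitrary computation on what it has already extracted from the input. With few argument copies, however, the program cannot work out which object the current action concerns. Most objects then evolve as if the hints were fixed advice, and we prove that fixed advice is not enough.

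## 2 Background & Task Definition

### 2.1 Planning

We use the planning definitions of Sarrof et al. A domain $\mathcal D$ consists of predicates and action schemas. The preconditions and (possibly conditional) effects of a schema mention only its arguments. An instance $\Pi=\langle\mathcal D,O,I,G\rangle$ adds a finite set of objects, an initial state and a goal. Its valid plans form a regular language $L(\Pi)$ over the ground actions.

**Definition 2.1.** A domain is *hard* if it has no nullary predicates and has an instance $\Pi$ with $L(\Pi)\notin$ C-RASP.

The simplest example is the *flip-flop domain* of Sarrof et al. It has one unary predicate and three schemas without preconditions, which add it, delete it, or do nothing. One of its instances has the language FlipFlop $=\{a,b,e\}^*be^*$. Their STRIPS version of Colors is also hard. So is their Lights Out domain with conditional effects, once every predicate and schema takes the board as an argument.

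### 2.2 Formats & Our Verification Setting

Tokens come from a finite alphabet $\Sigma$ and an unbounded alphabet $\mathcal C\cong\mathbb N$. An *input* is a list of $N$ *items*: the initial atoms, then the actions, then the goal literals. Each item has a *kind* from a finite set, which records its section, its predicate or schema, and its sign. It also has a tuple of arguments. In the variable universe, these are arbitrary elements of $\mathcal C$.

**Definition 2.2.** A *format* assigns a nonempty *template* $E(N,i,\tau)$ to each length $N$, index $i\le N$ and kind $\tau$. A template is a string of tokens, called *hints*, and of placeholders for the arguments. An input is encoded by concatenating the templates of its items and filling in the placeholders.

- The *repetition* $r(N)$ is the largest number of placeholder occurrences in a template for length $N$.
- The format is *separated* if each template has the form $UBU'$, where $B$ contains all the placeholders and does not depend on $i$.

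Templates may be arbitrarily long and need not be computable. Step numbers, countdowns, fixed prompts and pause tokens all give separated formats with $r(N)=O(1)$.

A program *verifies* $\mathcal D$ in a format if, for every input, it accepts the encoding exactly when the plan is valid.

### 2.3 C\*-RASP

A C-RASP program is a finite list of operations, each evaluated at every position $i$. The operations are tests for symbols of $\Sigma$, Boolean connectives, counts $\#[j\le i]\,P(j)$, constants, sums, differences, conditionals and comparisons. The verdict is read at the last position. We disregard the empty word.

C\*-RASP[Pos] adds local counts $\#[j\le i,\ j=i-\delta]\,P(j)$ and *matches*

$$\#[j\le i,\ \chi(i,j)]\,P(j),\qquad \chi(i,j)=\bigwedge_h\big(c_{j-\delta_h}=c_{i-\gamma_h}+\tau_h\big).$$

Here $c_j$ is the token at position $j$, and all compared tokens must lie in $\mathcal C$. We call $(c_{j-\delta_h})_h$ the *key* at $j$, $(c_{i-\gamma_h}+\tau_h)_h$ the *query* at $i$, and $P$ the *filter*. The syntax table of Sarrof et al. leaves out the filter, but their verifiers use it, and so do ours. From now on, "program" means a C\*-RASP[Pos] program unless stated otherwise.

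## 3 Theoretical Results

### 3.1 Lower Bound over a Variable Universe

**Theorem 3.1.** Let $\mathcal D$ be a hard domain.

1. **(Any Format)** If a program verifies $\mathcal D$ in some format, then $r(N)=\Omega(\log N/\log\log N)$.
2. **(Separated Formats)** If that format is separated, then $r(N)=\Omega(\log N)$.
3. **(Average Case)** There is $\eta>0$, depending only on $\mathcal D$, such that every finite set of programs has a constant $c>0$ with the following property. Let $N$ be large. Suppose that $r(N)\le c\log N/\log\log N$, or that the format is separated and $r(N)\le c\log N$. Then there is one distribution on $N$-item inputs on which every program in the set errs with probability at least $\eta$. For the flip-flop domain, any $\eta<1/2$ works.

*Proof Sketch.* (Full proof in Appendix A.) We run many disjoint copies of a hard instance, called clusters, in a random interleaving, and put the goal on a random cluster.

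Only $O(r)$ positions near an action can form a key or query involving its arguments. We place the actions at indices where the hints inside these keys are either shared by all chosen indices or rare. Apart from rare collisions, everything an action can learn about its own cluster is then held in $O(r)$ counters.

The rest of the computation chooses how to test and update those counters. This choice may depend on the entire past, but it is made before the next cluster is drawn, and it can be described in $2^{O(r)}$ bits. With $2^{O(r)}$ clusters, a martingale argument shows that a typical cluster fares no better than under rules fixed in advance. Finally, rules fixed in advance fail on a random walk of length $r^{O(1)}$ that stops at a random time. ∎

### 3.2 Constructions

**Theorem 3.2.**

1. **(Logarithmic Repetition)** Every domain is verified by a program in a separated format with $r(N)=O(\log N)$. For STRIPS domains, the templates have polynomial length.
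2. **(Fixed Universe)** If the objects form a fixed finite subset of $\Sigma$, the same holds with a single copy of each argument.
3. **(Short Templates)** For every STRIPS domain and every $k\ge1$, some program verifies the domain in a format whose templates have length $O(N^{1/k})$.

*Proof Sketch.* (Full proof in Appendix B.) For Statement 1, an object receives a binary code when it first appears. Each later occurrence retrieves this code, one bit per copy. The hints then spell out a constant-depth circuit that checks the plan from the codes. Statement 2 needs only the circuit.

For Statement 3, we arrange time in a tree of height $k$. At each level, a write records its difference from the previous value of the same atom within the current subtree. These differences telescope, so the next level can read the last value in any subtree by counting. ∎

## 4 Discussion

### 4.1 Implications

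In the results of Sarrof et al., the fixed and variable universes behave alike. Hints separate them. A program that knows the object names can use extra tokens as workspace. A program that must handle unfamiliar names reaches an object only through the tokens that mention it, so further workspace does not help.

Their negative examples over a variable universe are therefore more robust than the original proofs show. For the flip-flop domain, every way of numbering or padding the input leaves programs of any given size near chance on some distribution. To verify a hard domain in this framework, one must repeat arguments, restrict the names, or add tokens that depend on other items. Well-formed reformulation and chain of thought both take the last route.

### 4.2 Related Work

The closest earlier results are Theorems 3.5 and 3.6 of Sarrof et al. (2026), which treat inputs without hints. Yang et al. (2026) characterize the regular languages in C-RASP, so the condition in Definition 2.1 is decidable for a given instance. Lemma A.1 is an automaton form of one direction of their characterization, and we include its proof only for completeness. To our knowledge, no earlier lower bound for C\*-RASP allows unlimited hints.

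Kraus et al. (2026) combine signpost tokens with logs of value changes that the model generates. The telescoping in Theorem 3.2(3) comes from these logs and from well-formedness, though our program computes the changes without generating tokens. London and Kanade (2025) and Merrill and Sabharwal (2025) show that padding lets transformers simulate constant-depth circuits, an idea we reuse. Kozachinskiy et al. (2026) also exploit a query that arrives after the data, to prove lower bounds for recurrent and linear-attention models.

Our proof draws on three known techniques. Freezing counts one layer at a time on shrinking windows follows Behle et al. (2009) and Yang et al. (2025). Passing to a spread subfamily is standard in work on sunflowers (Alweiss et al., 2021). Comparing a large population with one typical member is the fluid-limit method (Kurtz, 1970).

### 4.3 Limitations & Future Work

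Our theorems concern C\*-RASP. They apply to trained transformers only as far as that language predicts their behavior, and we report no experiments. The lower bound uses object names that the hints do not mention, so it does not cover a known range of names that the hints enumerate. The templates in Theorem 3.2(1) and (2) may be exponentially long for conditional effects.

Two gaps remain. For formats that are not separated, our bounds on repetition differ by a factor of $\log\log N$. For hard STRIPS domains, the best total template length lies somewhere between $\log N/\log\log N$ and $N^\varepsilon$.

## 5 Conclusion

Hints alone let C\*-RASP verify any domain over a fixed universe, but no hard domain over a variable universe with arbitrary names. What the variable universe requires is repetition of arguments. For separated formats, $\Theta(\log N)$ copies are necessary and sufficient, and other formats can save at most a factor of $\log\log N$.

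## A Proofs about the Lower Bound

### A.1 Regular Languages outside C-RASP

Let $L\subseteq A^*$ be regular, and let $K$ be a strongly connected component of its minimal automaton. A transition $(q,a)$ is *internal* if $q,qa\in K$.

Let $\sim$ be an equivalence on $K$. A *potential* for $\sim$ is a map $f:K\to\mathbb Z$ such that, over internal transitions, $f(qa)-f(q)$ depends only on $a$ and the class of $q$. The pair $(K,\sim)$ is an *obstruction* if $\sim$ is not equality and every potential is constant on each class.

For example, the two states of FlipFlop, placed in one class, form an obstruction. The letter $b$ fixes one state and sends the other to it, so every potential is constant.

**Lemma A.1.** If $L\notin$ C-RASP, then its minimal automaton has an obstruction.

*Proof.* Suppose there is none. Then each component $K$ has a chain $\sim_0,\sim_1,\dots$ from the one-class relation to equality, where $\sim_{j+1}$ splits the classes of $\sim_j$ by the values of a potential $f_j$ for $\sim_j$.

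We define C-RASP predicates for "the state before letter $i$ is $q$", treating the components in topological order. Counts over strictly earlier positions are available by subtracting the current term. From the predicates of earlier components, the program knows whether the run has entered $K$, and at which state $p$. For the initial component, $p$ is the initial state.

We build candidate predicates for the classes of $\sim_j$ that are false before the run enters $K$ and correct while it stays there. For $j=0$, use "the run has entered $K$". Given candidates for $\sim_j$, the value of $f_j$ at the current state equals $f_j(p)$ plus a fixed integer combination of the counts of earlier (class, letter) pairs. Comparing this value with constants gives candidates for $\sim_{j+1}$.

The last candidates identify single states. The first position where a candidate state and the current letter form a non-internal transition is the true exit from $K$. Requiring that no such position occurred earlier makes the candidates correct everywhere. Acceptance is a Boolean function of these predicates and the last letter, so $L\in$ C-RASP. ∎

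### A.2 One Cluster with Fixed Advice

Fix a number of stages $D$ and a width $w\ge2$. An *account* is a vector $y=(y^1,\dots,y^D)\in(\mathbb Z^w)^D$.

A *rule* acts on an account in $D$ stages. In stage $d$ it chooses, as an arbitrary function of the answers from earlier stages:

- an increment $v^d\in\{0,\dots,w\}^w$;
- at most $w$ tests $\ell\cdot(y^1,\dots,y^d)\ge\theta$, where $\theta\in\mathbb Z$ and $\ell$ has integer entries of absolute value at most $w$.

All tests are answered on the old account. The rule returns the new account $y+v$ and a bit that depends on the answers.

A *counter machine* consists of an initial account, rules $\varphi_{t,a}$ for $t\ge1$ and $a\in A$, and a final rule $\psi$. It reads a word over $A\cup\{\bot\}$. If the $t$-th letter is $a\in A$, it applies $\varphi_{t,a}$. The *skip* letter $\bot$ leaves the account unchanged. At the end, the machine outputs the bit of $\psi$. Skips are ignored when we ask whether a word lies in $L$.

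**Lemma A.2.** Let $L\notin$ C-RASP be regular. There are a word $z$ and a number $\eta_0>0$ with the following property. For all $\eta<\eta_0$, $D$ and $w$, there is a random word $X$ of length at most $n=w^{O(1)}$ such that

1. $X$ is always a prefix of a word in $L$, and
2. every counter machine errs on the question "$Xz\in L$?" with probability at least $\eta$.

The exponent depends only on $L$, $D$ and $\eta$. For FlipFlop, $\eta_0=1/2$.

*Proof.* Take an obstruction $(K,\sim)$ and let $k=|K|$. Choose distinct states $q\sim q'$ and a word $z$ accepted from exactly one of them.

The word $X$ starts with a fixed word leading into $K$. We absorb this prefix into the initial account and count time from its end. Then $X$ follows a random walk whose next letter is uniform among $\bot$ and the letters that stay in $K$. All paths below stay in $K$ and may use skips. Any two states of $K$ are joined by a path of any prescribed length $\ge k-1$.

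The walk is irreducible and aperiodic. Let $\eta_0$ be the smaller of the stationary probabilities of $q$ and $q'$. For FlipFlop this is $1/2$ by symmetry. Fix a small $\varepsilon>0$. Choose a constant $m_D\ge1$ such that, from any state, the walk is at each of $q,q'$ after $m_D$ steps with probability at least $\eta_0-\varepsilon$.

*The stopping time.* We choose nested time windows $W_0\supseteq\dots\supseteq W_D$ independently of the walk. The window $W_d$ has $m_d$ steps, and $W_0$ starts at time $0$. To obtain $W_d$, cut $W_{d-1}$ into $R_d$ *pieces* of $m_d+k$ steps, pick one uniformly, and remove its first $k$ steps. Thus $m_{d-1}=R_d(m_d+k)$, with $R_d$ set below. The word $X$ stops at the end of $W_D$.

The *history* of a window is the walk up to its start. A window with its history is *$d$-blind* if the following holds for every time $t$ in it and every rule among $\psi$ and the $\varphi_{t+1,a}$. Over all paths that continue the history to time $t$, the rule's answers in stages $1,\dots,d$ depend only on the class of the state reached. The window $W_0$ is $0$-blind, and subwindows inherit blindness.

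**Claim.** For a suitable $R_d=(wm_d)^{O(1)}$, if $W_{d-1}$ is $(d-1)$-blind, then $W_d$ is $d$-blind with conditional probability at least $1-2\varepsilon$.

Fix $W_{d-1}$ and its history. Inside this window, the increment of $(y^1,\dots,y^d)$ in step $t$ is a vector $v_t(c,a)$. It depends only on the letter $a$ and the class $c$ before the step. We set it to zero for skips and for unreachable classes. Likewise, the stage-$d$ tests that can be asked at a given time form a fixed set of size $O(w)$.

The *weight* of a path over a time interval is the sum of its vectors $v_t(c,a)$. For an interval $J$, let $V_J$ be the real span of the differences in weight between paths over $J$ that have the same two endpoints. A linear form $\ell$ is *exact* on $J$ if it vanishes on $V_J$.

*Most pieces are covered.* Take $P$ bins, where $P$ is set below, and process the pieces in order. Put a piece $J$ into the first bin whose pieces' spaces do not already span a space containing $V_J$. If there is no such bin, call $J$ *covered*.

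Each insertion raises a dimension, so each bin receives at most $Dw$ pieces. With $R_d=\lceil PDw/\varepsilon\rceil$, the chosen piece is covered with probability at least $1-\varepsilon$. A form that is not exact on a covered piece is not exact on at least $P$ earlier pieces, one from each bin.

Fix a covered piece $J$ starting at time $s$, and a stage-$d$ test $(\ell,\theta)$ that can be asked in $J$.

*Case 1: $\ell$ is exact on $J$.* Fix the walk up to time $s$. For $t\in J$ with $t\ge s+k-1$, let $F_t(p)$ be the value of $\ell$ on the weight of a path from the state at time $s$ to the state $p$ at time $t$. This is well defined, since two such paths can be extended by skips to the end of $J$.

For $t\ge s+k$, ending with a skip gives $F_t(p)=F_{t-1}(p)$. So for every internal transition $(p,a)$,

$$F_t(pa)-F_t(p)=\ell\cdot v_t([p],a).$$

Hence $F_t$ is a potential and is constant on classes. Throughout $W_d$, the answer to the test depends only on the class.

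*Case 2: $\ell$ is not exact on $J$.* Then it is not exact on $P$ earlier pieces. Each of these contains a block of $k+1$ steps on which $\ell$ is not exact.

To see this, take two paths $\pi,\pi'$ over the piece that witness inexactness. Form hybrids that follow $\pi$ until time $t$, connect to $\pi'$ in $k$ steps, and then follow $\pi'$. We can take the first hybrid to be $\pi'$ and the last to be $\pi$. Consecutive hybrids differ within $k+1$ steps, and $\ell$ distinguishes some consecutive pair.

Keep every second one of these $P$ blocks. At least $k$ steps then separate each kept block from the previous one, or from the start of the window. In each kept block, fix two paths with the same endpoints that $\ell$ distinguishes. Let $\rho=(|A|+1)^{-(k+1)}$. Whatever happened up to the previous kept block, the walk arrives at their common start with probability at least $\rho$. It then takes each of the two paths with probability at least $\rho$.

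We can therefore generate the walk as follows. On arrival at the common start, *mark* the block with probability $2\rho$ and let a fair coin choose between the two paths. Otherwise, sample from the remaining distribution. The two paths end in the same state, so the coins are independent of the marks and of the rest of the walk. The number of marks stochastically dominates a binomial variable with mean $\Omega(P)$.

A sum of $m$ nonzero reals with independent uniform signs takes any given value with probability at most $\binom m{\lfloor m/2\rfloor}2^{-m}$ (Erdős, 1945). Conditioning on everything but the coins shows that, at time $s$, the form $\ell$ takes any given value with probability $O(P^{-1/2})$.

Along any path over $J$, this value moves by at most $Dw^3(m_d+k)$. So except with probability $O(w^3m_d/\sqrt P)$, the test has the same answer on all continuations through $J$.

There are $O(wm_d)$ tests in $J$. Taking $P$ to be a large constant times $w^8m_d^4$ makes their total failure probability at most $\varepsilon$. This proves the claim.

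By the claim, $m_0=w^{O(1)}$, and $W_D$ is $D$-blind with probability at least $1-2D\varepsilon$. In that event, $\psi$ gives the same bit whether the walk ends in $q$ or in $q'$, and it is wrong in one of these cases. The error probability is at least $(1-2D\varepsilon)(\eta_0-\varepsilon)$, which exceeds $\eta$ for small $\varepsilon$. Finally, $K$ has at least two states, so it does not contain the dead state. Thus $X$ is a prefix of a word in $L$. ∎

### A.3 Proof of Theorem 3.1

Statements 1 and 2 follow from Statement 3, which we now prove.

Let $\Pi=\langle\mathcal D,O,I,G\rangle$ have ground actions $A$ and language $L=L(\Pi)\notin$ C-RASP. Take $z$ and $\eta_0$ from Lemma A.2. Fix $0<\eta<\eta'<\eta_0$ and a small $\varepsilon>0$.

Concatenate the given programs into one program with $D$ operations. The distribution we build does not depend on which operation is the verdict. Let $\Delta\ge1$ bound the absolute values of all offsets and shifts. Put $w=C(r(N)+1)$ for a large constant $C$, and take $X$ and $n$ from Lemma A.2 for $\eta'$, $D$ and $w$. Constants may depend on $\Pi$, the program, $\eta'$ and $\varepsilon$, but not on $N$ or the format.

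**1. Clusters and frames.** Take copies $O_0,O_1,\dots,O_N$ of $O$, called *clusters*. Choose their names more than $\Delta$ apart from each other and from every hint used at length $N$. Since there are no nullary predicates, actions on different clusters do not interact.

Cluster $0$ supplies *filler* actions. It follows a fixed infinite executable sequence, obtained by entering $K$ and walking inside it. We treat its names as hints, and from now on "cluster" means one of the others.

A *frame* is a run of $2\Delta+1$ consecutive items, consisting of a central action with $\Delta$ fillers on each side. The *final frame* ends the input. It consists of $\Delta$ fillers, followed by the actions $z$ and the goal $G$ on one cluster. We reserve $\Omega(N)$ disjoint frames in the second half of the input, before the final frame.

**2. Patterns.** A position is *private* if it, or one of the $\Delta$ positions before it, holds a name from a cluster. A query that shifts such a name by a nonzero amount matches nothing, and we disregard it. Any other key or query is *private to cluster $c$* if it contains a name from $O_c$ and none from another cluster. Its *pattern* consists of the index of the match operation and the tuple itself, with the names of $O_c$ replaced by the corresponding objects of $O$. A private query matches exactly the keys that are private to the same cluster and have the same pattern.

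For a frame $F$, let $S_F$ be the set of patterns that can occur in it, over all choices of its actions. This set does not depend on the cluster used. For large $C$, each of the following is at most $w/2$:

- the size of $S_F$, for any frame including the final one;
- the number of private positions in any such frame;
- the number of keys private to a given cluster that arise from listing its copy of $I$.

**3. Selecting frames.** Let $Z_0$ be the intersection of the sets $S_F$ over the reserved frames, and let $w'=\max_F|S_F\setminus Z_0|$. Always $w'\le w$.

For a separated format, $w'=O(1)$. A private position that looks only at the part $B$ of the central template contributes the same patterns in every frame. Only $2\Delta$ positions look across an end of $B$, and a frame has boundedly many choices of actions.

Put $\kappa=w(2n/\varepsilon+1)^2/\varepsilon=w^{O(1)}$. Choose a maximal set $Z\supseteq Z_0$ such that at least a fraction $\kappa^{-|Z\setminus Z_0|}$ of the reserved frames satisfy $S_F\supseteq Z$. Keep those frames and number them $1,\dots,T$. Then

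$$T=\Omega(N\kappa^{-w'}).\tag{1}$$

By maximality, each pattern outside $Z$ belongs to $S_t$ for fewer than $T/\kappa$ of the kept frames $t$. Now add the patterns of the final frame to $Z$. This property is preserved, and $|Z|\le w$.

**4. The distribution.** Let $M=\lfloor\varepsilon T/n\rfloor$ and $\lambda=T/M$. Step 8 shows that $M$ is large, so $\lambda\le2n/\varepsilon$. The initial state lists a copy of $I$ for each of $O_0,\dots,O_M$. For small $\varepsilon$, this fits into the first half of the input.

Draw independent copies $X_1,\dots,X_M$ of $X$. In kept frame $t$, draw a cluster $c_t\in\{1,\dots,M\}$ uniformly and consume the next letter of $X_{c_t}$. The central action is that letter, applied to cluster $c_t$. If the letter is a skip or the word is exhausted, use a filler instead. All other actions before the final frame are fillers. The final frame uses one more uniformly drawn cluster.

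Each cluster performs an executable sequence before the final frame. So the plan is valid exactly when the consumed part of the last drawn cluster's word, followed by $z$, lies in $L$.

**5. Frames act as rules.** The *account* of a cluster has one coordinate for each pattern in $Z$. It counts the positions so far whose key is private to that cluster, has that pattern, and passes the filter. The coordinates that belong to operation $d$ form $y^d$, padded with zeros. The accounts before frame $1$ are deterministic.

Frame $t$ *collides* if some pattern in $S_t\setminus Z$ either belongs to $S_{t'}$ for an earlier frame with $c_{t'}=c_t$, or is the pattern of a key of $c_t$ from the initial state. By Step 3, the expected number of collisions is at most

$$T\cdot\frac{wT}{\kappa}\cdot\frac1M+\frac{wT}\kappa=\frac{w\lambda(\lambda+1)}\kappa M\le\varepsilon M.\tag{2}$$

Fix all tokens before frame $t$ and a letter $a\in A$. We claim that there is a rule $\varphi_{t,a}$, *the same for all clusters*, that updates the account of $c_t$ whenever $c_t$ performs $a$ without a collision.

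To obtain it, evaluate the program on the frame one operation at a time, treating the account $y$ as unknown. Suppose the earlier Boolean operations are known throughout the frame.

- Symbol tests, connectives, ordinary counts, local counts and matches with non-private queries are then known. None of them depends on the cluster.
- A private query receives a known contribution from within the frame. From the past it receives a coordinate of $y$ if its pattern is in $Z$, and zero otherwise.
- If operation $d$ is a comparison, it is therefore known at non-private positions. At each private position it is one linear test on $(y^1,\dots,y^d)$, with coefficients bounded by $2^D\le w$.
- If operation $d$ is a match, its filter is an earlier operation. So the increment of $y^d$ is known, and its entries are at most $w$.

This is a rule in the sense of Section A.2. The accounts of other clusters do not change. In the same way, the tokens before the final frame determine a rule $\psi$ that gives the verdict. No collision can occur there, since all patterns of the final frame are in $Z$.

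These rules depend on the past, so Lemma A.2 does not yet apply. The next two steps remove this dependence.

**6. Uniform concentration.** A *configuration* $x$ consists of a word of length at most $n$, the number $h$ of letters consumed, and an account with entries in $[0,w(h+1)]$.

A family of rules $(\varphi_a)_{a\in A}$ defines a map $\Phi$ on configurations. It consumes one letter and updates the account, or does nothing if the word is exhausted. A final rule defines a function $\mathrm{err}(x)\in\{0,1\}$, which says whether its verdict is wrong for the consumed word followed by $z$.

Let $\mathcal F$ be the set of all functions

$$\mathrm{err}\circ\Phi^{(j)}\circ\dots\circ\Phi^{(1)},\qquad 0\le j\le n,$$

over all choices of rules and final rules. Call those with $j=n$ *complete*. A rule has at most $2^{Dw}$ answer sequences. On our bounded accounts, each test and each increment can be described in $w^{O(1)}$ bits. Hence

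$$\log|\mathcal F|\le2^{O(w)}.$$

Let $\mu_t(f)$ be the average of $f$ over the configurations of the $M$ clusters after frame $t$. Let $\Phi_t$ be the map given by the rules $\varphi_{t,a}$, and let $x_t$ be the configuration of $c_t$ before frame $t$. Define the linear functionals

$$\xi_t(f)=\frac{(f\circ\Phi_t-f)(x_t)-\mu_{t-1}(f\circ\Phi_t-f)}M,\qquad \Xi_t=\sum_{s\le t}\xi_s.$$

The map $\Phi_t$ is determined before $c_t$ is drawn. So for each fixed $f\in\mathcal F$, the sequence $\Xi_t(f)$ is a martingale with steps bounded by $2/M$. Put $\delta=\varepsilon/(1+2\lambda)$. The maximal form of Azuma's inequality gives

$$\Pr\Big[\max_t|\Xi_t(f)|>\delta\Big]\le2e^{-\delta^2M/(8\lambda)}.$$

For a fixed complete $f$, the number $\mu_0(f)$ is an average of $M$ independent bits. Each has mean at least $\eta'$ by Lemma A.2. Hoeffding's inequality gives $\Pr[\mu_0(f)<\eta'-\varepsilon]\le e^{-2\varepsilon^2M}$.

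Suppose that

$$M\ge2^{C'w}\tag{3}$$

for a large constant $C'$. By a union bound, with probability at least $1-\varepsilon$ both of the following hold:

- (a) $|\Xi_t(f)|\le\delta$ for all $t$ and all $f$ in the convex hull of $\mathcal F$;
- (b) $\mu_0(f)\ge\eta'-\varepsilon$ for all complete $f$.

**7. The error probability.** Fix an outcome of everything before the final frame that satisfies (a) and (b). Let $f_T$ be the function $\mathrm{err}$ of the resulting rule $\psi$. The conditional probability of a wrong verdict is $\mu_T(f_T)$. Define backwards

$$f_{t-1}=\Big(1-\frac1M\Big)f_t+\frac1M\,f_t\circ\Phi_t.$$

Thus $f_t$ is the expected error when each later map is applied independently with probability $1/M$. Only the first $n$ applied maps matter, so $f_t$ and $f_t\circ\Phi_t$ lie in the convex hull of $\mathcal F$.

The waiting time for $n$ applications has mean $nM\le\varepsilon T$. By Markov's inequality, complete functions carry weight at least $1-\varepsilon$ in $f_0$. Then (b) gives $\mu_0(f_0)\ge\eta'-2\varepsilon$.

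If frame $t$ does not collide, then $\mu_t(f_t)-\mu_{t-1}(f_{t-1})=\xi_t(f_t)$. If it collides, the two sides differ by at most $1/M$. Summation by parts gives

$$\sum_{t=1}^T\xi_t(f_t)=\Xi_T(f_T)+\frac1M\sum_{t=1}^{T-1}\Xi_t\big(f_{t+1}\circ\Phi_{t+1}-f_{t+1}\big).$$

By (a), this has absolute value at most $\delta(1+2\lambda)=\varepsilon$. Therefore

$$\mu_T(f_T)\ge\eta'-3\varepsilon-\frac{\text{number of collisions}}M.$$

Taking expectations and using (2), the verdict is wrong with probability at least $\eta'-5\varepsilon$. This is at least $\eta$ for small $\varepsilon$.

**8. Parameters.** Since $n$ and $\kappa$ are $w^{O(1)}$, equation (1) shows that (3) holds whenever

$$\log N\ge C''(w+w'\log w)$$

for a large constant $C''$. In general $w'\le w$, so $r(N)\le c\log N/\log\log N$ suffices for small $c$ and large $N$. For separated formats $w'=O(1)$, so $r(N)\le c\log N$ suffices. ∎

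## B Proofs about the Constructions

Our templates consist of *cells*. A cell is a fixed number of *fields* from $\mathcal C$, followed by a *tag* from $\Sigma$. Unused fields hold a dummy value. The program computes at the tags. One match counts the cells so far that agree with the current cell on chosen fields and satisfy a computed predicate. The filter includes a test on the tag, so a field holding an object is never confused with one holding a hint.

For STRIPS, we expand each item into a bounded list of *events*, determined by its kind. Each event has an atom and a value in $\{0,1\}$.

- An initial atom is a write of $1$.
- An action gives a check for each precondition, then a write of $0$ for each delete effect, then a write of $1$ for each add effect.
- A goal literal is a check.

The value of a check is the truth value it requires. As long as all checks have succeeded, the latest event on an atom carries its current truth value. This gives the following criterion.

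$(\ast)$ *The plan is valid if and only if every check has the same value as the previous event on its atom, or has value $0$ if there is no such event.*

### B.1 Proof of Theorem 3.2, Statements 1 and 2

**1. Codes.** Let $b=\lceil\log_2(N+1)\rceil$. The template of item $i$ is $UBU'$. For each bit position $\beta$ at which $i$ has a $1$, the part $U$ has a cell with field $\beta$ and tag $+$, and $U'$ has a cell with field $\beta$ and tag $-$. For each argument position $j$ and each $\beta\le b$, the part $B$ has an *argument cell* with tag $j$, whose fields are the $j$-th argument and $\beta$. This format is separated, and $r(N)=O(\log N)$.

An argument cell obtains bit $\beta$ of $i$ by subtracting the count of $-$ cells with field $\beta$ from the count of $+$ cells with that field. It is *first* if no earlier argument cell has the same two fields. By matching on both fields, every argument cell reads the bit and the tag of the corresponding first cell.

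The cells of an argument now hold the index and argument position of that object's first occurrence. Two arguments are equal exactly when these codes are equal.

**2. Exporting the codes.** The *label* of an argument cell consists of its own tag and the bit and tag it has read. There are finitely many labels. Let $S_i(\beta,\sigma)$ be the number of argument cells in items $1,\dots,i$ with second field $\beta$ and label $\sigma$. Each item contributes at most one.

For each $\beta$, add to $U'$ a group of $N$ cells. Their fields are $\beta$, an identifier of the group, and an identifier of the cell. The $m$-th cell obtains $m$ by matching on the group, and it obtains $S_i(\beta,\sigma)$ by matching on $\beta$. It stores the bit $[S_i(\beta,\sigma)\ge m]$ for every $\sigma$. One further cell, with its own identifier, records the kind of the item.

Item $i$ has a cell with field $\beta$ and label $\sigma$ exactly when $S_i(\beta,\sigma)\ge m>S_{i-1}(\beta,\sigma)$ for some $m$. So a Boolean circuit of constant depth and polynomial size recovers all kinds and all equalities between arguments from the stored bits.

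**3. Evaluating a circuit.** Validity depends only on these kinds and equalities. It therefore has a circuit of constant depth and unbounded fan-in, for instance a disjunctive normal form. For STRIPS, $(\ast)$ gives such a circuit of polynomial size.

Append the whole circuit to the last template, gate by gate in topological order, with the output gate last. A gate gets one cell for each incoming wire. This cell carries the identifiers of the source and of the gate, and its tag says which bit of the source to read. The wire cells are followed by a gate cell, which carries the gate's identifier and type.

In one round, each wire cell copies its bit by a match, and each gate cell counts its true and false wires. After as many rounds as the circuit has layers, the last cell holds the verdict. The depth does not depend on $N$, so one program works for all lengths. This proves Statement 1.

For Statement 2, write each item once and follow it by a cell with its own identifier. Local counts let this cell read the item's kind and arguments, which now lie in $\Sigma$. Then apply Step 3. ∎

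### B.2 Proof of Theorem 3.2, Statement 3

Reserve the same number of event slots for every item. Arrange the $O(N)$ slots, in order, as leaves of a tree of height $k$ and degree $O(N^{1/k})$. Leaves have level $0$, and every node has its own identifier.

Each cell of an event $x$ has as fields the arguments of its atom, the identifier of $x$, and the identifier of one node. Its tag records the predicate, the value, whether $x$ is a check, and the role and level of the cell. The event has two kinds of cells, in this order:

1. For $j=0,\dots,k-1$, a *lookup cell* of level $j$ for each left sibling of the level-$j$ ancestor of $x$, listed from right to left.
2. For $j=0,\dots,k$, a *store cell* of level $j$ for the level-$j$ ancestor of $x$.

Templates thus have length $O(N^{1/k})$. The nodes in the lookup cells partition the slots before $x$, from latest to earliest.

Let $p_j(x)$ be the value of the previous event on the same atom below the level-$j$ ancestor of $x$, or $0$ if there is none. We compute $p_j(x)$ at the level-$j$ store cell by induction on $j$, starting from $p_0(x)=0$.

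Suppose $p_0,\dots,p_j$ are known. Each level-$j$ store cell then knows the difference $\mathrm{value}(x)-p_j(x)\in\{-1,0,1\}$. For a level-$j$ node and an atom, these differences telescope to the value of the last event on that atom below the node.

A level-$j$ lookup cell matches the store cells with its atom and node, handling the finitely many predicates by cases. It is *occupied* if there is at least one such store cell. In that case, two filtered counts give it the telescoped value.

By matching on the identifier of $x$, the program finds the first occupied lookup cell of $x$ among the levels up to $j$. Its value is $p_{j+1}(x)$, and $p_{j+1}(x)=0$ if there is no such cell. One more match passes this value to the store cell of level $j+1$.

After $k$ rounds, the program accepts if no check $x$ has $\mathrm{value}(x)\ne p_k(x)$. By $(\ast)$, this verifies the plan. ∎
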